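# Retrieve-and-Rerank in In-Context Regression: Exact Risk Limits and a Shortlist Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo et al. (2025) model retrieval-augmented generation (RAG) as in-context linear regression. From the behavior of one pretrained attention layer, they suggest that RAG has an intrinsic ceiling. We prove a limit that holds for every predictor and comes from the way a corpus is searched. A retriever makes $k$ adaptive calls to an index, each returning the top $L$ of $N$ Gaussian items under an arbitrary score, and then keeps any $n$ of the returned items. At constant label noise, we determine the optimal risk exactly in high dimension. With short lists, the fraction of the risk that remains is $(1+\rho/k)^{-k}$, where $\rho$ is $2n\log(N/n)$ per unknown dimension. This fraction reaches the rate–distortion value $e^{-\rho}$ at an explicit critical list length, and no earlier. Inner-product scores suffice to attain the bound. When the prompt is short relative to the dimension, one linear attention layer is an optimal predictor.

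## 1 Introduction

A RAG system consists of a retriever, which picks examples from a corpus, and a reader, which predicts from them (Lewis et al., 2020). The retriever does not inspect all subsets of the corpus. An index scores each item separately and returns a shortlist, and a reranker chooses the context from it. Some systems also rewrite the query and search again.

Guo et al. (2025) analyze RAG for linear regression. Their retrieved inputs are independent Gaussian perturbations of the query, and their reader is a pretrained linear self-attention (LSA) layer. They find a bias plateau and a bounded optimal number of retrieved examples. That plateau is a property of the reader: under their uniform-noise assumption, the mean of the retrieved labels is consistent. Their examples are also so close to the query that a Gaussian corpus would need $e^{\Omega(d)}$ items to contain one.

To see how far such bounds can be improved, we keep their regression problem, draw the examples from a finite corpus, and optimize over both reader and retriever. The obstacle turns out to be independence. Every retrieved input has a large component orthogonal to the query. These components cause bias unless they cancel, and items chosen independently cannot be made to cancel. Reranking and query rewriting both create dependence, and we compute what each is worth.

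This paper makes four contributions:

- We prove a risk lower bound for all scores, rerankers and readers, given the number of index calls and the list length (Theorem 1).
- We match it exactly at constant label noise. For a single call, or for short lists, we also match it when the noise is as strong as the signal (Theorem 2).
- We show that no conditionally independent retrieval distribution realizable from the corpus improves on top-$n$ inner-product search (Proposition 1).
- We show that above a critical list length, the pretrained layer of Guo et al. is an optimal reader with its weights unchanged (Corollary 2).

## 2 Related Work

**Theory of RAG.** Besides Guo et al., the closest work is Li, Rawat and Oymak (2024). They compute the best LSA risk for examples drawn independently at a prescribed correlation with the query. Their formula has the same form as our one-call, short-list value, which we prove optimal over all scores and readers. Li and Long (2026, Appendix E) bound the Bayes risk of top-$n$ Gaussian retrieval from above. Zhu et al. (2026) prove an irreducible error caused by label shift between corpus and target. Our model has no such shift.

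**Limits of Top-$L$ Search.** Hübotter et al. (2025) show that nearest neighbors can be entirely redundant, and they rerank a shortlist to avoid this. Our bound applies to an i.i.d. corpus without duplicates and says how long the shortlist must be. Weller et al. (2025) and Bangachev et al. (2026) study which rankings inner products can express. Our bound holds however expressive the score is.

**Sparse Approximation and Anti-Concentration.** The endpoint $e^{-\rho}$ is the classical Gaussian distortion–rate function. Sparse regression codes attain it by exhaustive search (Venkataramanan, Joseph and Tatikonda, 2014), or by picking one column per stage against the current residual (Venkataramanan, Sarkar and Tatikonda, 2014). We borrow residual queries from that work, selection in batches from Donoho et al. (2012), and the pairing of second moments with concentration from Frieze (1990). Our Lemma 1 is a relative of the Rényi entropy power inequality (Bobkov and Chistyakov, 2015), and we derive it from the Brascamp–Lieb inequality. To our knowledge, the lower bound for limited calls and lists, and the resulting exact tradeoff, are new.

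## 3 Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for Euclidean and operator norms. "W.h.p." means with probability tending to one. The function
$$\phi(\theta)=\theta-1-\log\theta$$
decreases from $\infty$ to $0$ on $(0,1]$.

**Data.** The task $\beta$, query $x_q$ and in-context inputs $x_1,\dots,x_m$ are independent $\mathcal N(0,I_d)$ vectors. Their labels are $y_i=x_i^\top\beta+\epsilon_i$ with $\epsilon_i\sim\mathcal N(0,\sigma^2)$, for $i\in[m]\cup\{q\}$. We stack the in-context examples as $(X_{\rm icl},y_{\rm icl})$.

The corpus has $N$ further independent inputs $z_i\sim\mathcal N(0,I_d)$, labeled by the same $\beta$ with independent $\mathcal N(0,\sigma_{\rm rag}^2)$ noise. Each item also carries an independent uniform tag $\tau_i\in[0,1]$, used to break ties and form shards.

**Retrieval.** A retriever selects $n$ distinct items without seeing labels. They enter the prompt with their labels as $(X_{\rm rag},y_{\rm rag})$. A *$(k,L)$-pipeline* is a retriever of the following form.

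1. For $j=1,\dots,k$, it chooses a measurable score $f_j(z,\tau)$ and receives the $L$ corpus items of highest score. The score may depend on $x_q$, $X_{\rm icl}$, a random seed and all earlier lists.
2. It selects $n$ items from the union of the lists, by any rule.

Cross-encoder and multi-vector scores are allowed, as are rerankers that search over all subsets. Taking $L=N$ allows every retriever.

**Readers and Risk.** A reader is any measurable map from the prompt to a prediction $\hat y_q$. Its excess risk is
$$\mathcal E=\mathbb E(\hat y_q-y_q)^2-\sigma^2=\mathbb E(\hat y_q-x_q^\top\beta)^2 .$$
The LSA reader is $\hat y_q=x_q^\top WX^\top y$, where $(X,y)$ stacks all $m+n$ examples. The pretrained weight used by Guo et al. is $W^*=\frac{m}{(m+d+1)(m+n)}I$.

## 4 Theoretical Analysis: Exact Risk of Retrieve-and-Rerank

Let $p=d-m$ be the number of directions that the in-context examples leave undetermined.

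**Assumption 1 (High-Dimensional Scaling).** As $d\to\infty$, $k$ is fixed, $\limsup m/d<1$ and $\sigma^2=o(d)$. Also $n\to\infty$, $N/n\to\infty$, $n\le L\le N$, and
$$\frac{2n\log(N/n)}{p}\to\rho\in(0,\infty),\qquad \frac{2n\log(L/n)}{p}\to\lambda\in[0,\rho],\qquad \frac{\sigma_{\rm rag}^2}{p}\to\nu\in[0,\infty).$$

It follows that $n=o(p)$ and $\log N=o(p)$. A typical case is a corpus of size polynomial in $d$, with $n$ of order $d/\log d$. Constant label noise gives $\nu=0$, and lists of length $O(n)$ give $\lambda=0$. Without retrieval, the optimal excess risk is $(1+o(1))p$.

Let $\theta_0\in(0,1]$ solve $\phi(\theta_0)=\lambda/k$. For $D\in(0,1]$, define
$$R(D)=\nu\,(D^{-1}-1)+k\min_{\theta_0\le\theta\le1}\big(\theta D^{-1/k}-1-\log\theta\big).\tag{1}$$
The minimizer is $\max\{\theta_0,D^{1/k}\}$. The function $R$ decreases strictly from $\infty$ to $0$ and is jointly continuous in $(D,\lambda,\nu)$. So $R(D)=\rho$ has a unique root $D_k(\rho,\lambda,\nu)$, which is continuous in its arguments.

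> **Overview of the Key Results** (constant label noise)
> - *Short lists.* The optimal risk is $p\,(1+\rho/k)^{-k}$, which decays only polynomially in $\rho$.
> - *Long lists.* The optimal risk is $p\,e^{-\rho}$ exactly when $\lambda\ge\rho-k(1-e^{-\rho/k})$.

**Roadmap.** Section 4.1 gives the lower bounds. Section 4.2 gives the construction and its consequences. All proofs are in the appendices.

### 4.1 Lower Bounds for Every Reader

**Theorem 1 (Risk Lower Bound for Pipelines).** *Under Assumption 1, every sequence of $(k,L)$-pipelines and readers satisfies*
$$\liminf\ \mathcal E/p\ \ge\ D_k(\rho,\lambda,\nu).$$

The parameter $\theta$ in (1) is the fraction of off-query energy that survives when the examples from one call are combined. Reducing it below one uses $\phi(\theta)$ of the reranker's budget $\lambda$, whatever the score.

To prove this, we merge the items from each call into one vector, using the weights of the Bayes reader. A union bound over the corpus limits the total alignment and cancellation of these $k$ vectors. A second union bound, over the lists only, limits their cancellation. The difficulty is that listed items can be far from Gaussian. Lemma 1 shows that, on the exponential scale, they are still no more likely to cancel than Gaussian vectors. The same argument covers two other kinds of retriever.

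**Proposition 1 (Independent and Compressed Retrieval).** *Under Assumption 1, suppose that one of the following holds.*

- *(a) The $n$ retrieved inputs are independent given $(x_q,X_{\rm icl})$. They need not be identically distributed.*
- *(b) The retriever sees the corpus only through codes $g(z_1),\dots,g(z_N)$. Here $g$ takes $e^{o(d)}$ values and may depend on $(x_q,X_{\rm icl})$.*

*Then every reader satisfies*
$$\liminf\ \mathcal E/p\ \ge\ D_1(\rho,0,\nu)=\frac{1+\nu}{1+\nu+\rho}.$$

Guo et al. assume the independence in (a) in both of their noise regimes. By Theorem 2 below, top-$n$ inner-product search already attains this value. No other conditionally independent retrieval law that the corpus can supply does better.

### 4.2 A Matching Construction

**Theorem 2 (Attainment).** *Under Assumption 1, suppose that $\nu=0$, or $k=1$, or $\lambda=0$. Put*
$$D=D_k(\rho,\lambda,\nu),\qquad \theta=\max\{\theta_0,D^{1/k}\},\qquad h=\big(\theta D^{-1/k}+\nu/D\big)^{-1}.$$
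*There are a $(k,L)$-pipeline and a reader with $\mathcal E/p\to D$. Each call is an inner-product search on one of $k$ shards. If $m=o(d)$, the reader can be LSA with $W=\eta I$, for any $\eta$ such that $\eta d\to h$.*

Each call searches for the part of the query that the attention layer has not yet reproduced. The reranker then picks items whose remaining components have a small sum. When $\lambda=0$, no reranking is needed.

**Corollary 1 (Exact Risk and Shortlist Threshold).** *Under Assumption 1 with $\nu=0$, let $\lambda_c=\rho-k(1-e^{-\rho/k})$. The infimum over $(k,L)$-pipelines and readers satisfies*
$$\frac{\inf\mathcal E}{p}\ \longrightarrow\ \begin{cases}\Big(1+\dfrac{\rho-\lambda}{k\,\theta_0}\Big)^{-k}>e^{-\rho},&\lambda<\lambda_c,\\[2mm] e^{-\rho},&\lambda\ge\lambda_c.\end{cases}$$

Thus reranking a constant multiple of $n$ candidates has no first-order effect. Matching an unrestricted retriever takes lists of length $n(N/n)^{\lambda_c/\rho+o(1)}$. Since $\lambda_c\sim\rho^2/(2k)$ for large $k$, more calls allow shorter lists.

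The noise law plays no role in this corollary. The lower bound holds for any noise independent of $\beta$ given the inputs, because the proof may reveal that noise to the reader. The upper bound additionally needs the noises to be centered and uncorrelated given the inputs, with variances uniformly $o(d)$. This includes distance-dependent and mixture noise of that size.

**Corollary 2 (Optimality of the Pretrained Layer).** *Under Assumption 1, let $\nu=0$, $n=o(m)$ and $m=o(d)$, and use the LSA reader with weight $W^*$.*

- *(a) With top-$n$ inner-product retrieval, $\mathcal E/d\to1-\rho+\rho^2$.*
- *(b) If $\lambda\ge\lambda_c$, some $(k,L)$-pipeline gives $\mathcal E/d\to e^{-\rho}$. No retriever and reader achieve a smaller limit.*

Part (a) reproduces the effect found by Guo et al., in which retrieval first helps and then hurts. Part (b) shows that the same weights are optimal at every $\rho$ once the examples are chosen jointly.

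## 5 Numerical Illustration

The table evaluates the limit in Corollary 1 at $\rho=4$. These are values of the formula, not simulation results.

| Calls $k$ | $\lambda=0$ | $\lambda=1$ | $\lambda\ge\lambda_c$ | Threshold $\lambda_c$ |
|---|---|---|---|---|
| 1 | 0.200 | 0.050 | 0.018 | 3.02 |
| 2 | 0.111 | 0.028 | 0.018 | 2.27 |
| 4 | 0.063 | 0.020 | 0.018 | 1.47 |

With one call and a short list, even the best score and reader leave about eleven times the risk that the same corpus and context length permit.

## 6 Conclusion and Limitations

In Gaussian in-context regression, scoring items separately imposes a limit that no reader can remove. At constant label noise, we determined this limit for every fixed number of calls and every list length.

The results are asymptotic and assume isotropic data. They replace the offset model of Guo et al. by a corpus, so they do not contradict the bounds proved there. Retrievers may not read labels, and scores may depend on the realized corpus only through earlier lists. For $\lambda>0$ our reranker uses exhaustive search, and we do not know whether an efficient one matches it. When $\nu>0$, $k\ge2$ and $\lambda>0$ all hold, we prove only the lower bound.

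## References

- K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy (2026). Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
- S. Bobkov, G. Chistyakov (2015). Entropy power inequality for the Rényi entropy. *IEEE Trans. Inf. Theory* 61.
- W.-K. Chen, N. Dafnis, G. Paouris (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280. arXiv:1306.2410.
- D. Donoho, Y. Tsaig, I. Drori, J.-L. Starck (2012). Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit. *IEEE Trans. Inf. Theory* 58.
- A. Frieze (1990). On the independence number of random graphs. *Discrete Math.* 81.
- Y. Guo et al. (2025). Retrieval-augmented generation as noisy in-context learning: A unified theory and risk bounds. arXiv:2506.03100.
- J. Hübotter, S. Bongni, I. Hakimi, A. Krause (2025). Efficiently learning at test-time: Active fine-tuning of LLMs. *ICLR*. arXiv:2410.08020.
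- P. Lewis et al. (2020). Retrieval-augmented generation for knowledge-intensive NLP tasks. *NeurIPS*.
- X. Li, J. Long (2026). The price of choosing examples: Context overfitting in adaptive in-context learning. arXiv:2611.21251.
- Y. Li, A. S. Rawat, S. Oymak (2024). Fine-grained analysis of in-context linear estimation: Data, architecture, and beyond. arXiv:2407.10005.
- R. Venkataramanan, A. Joseph, S. Tatikonda (2014). Lossy compression via sparse linear regression: Performance under minimum-distance encoding. *IEEE Trans. Inf. Theory* 60.
- R. Venkataramanan, T. Sarkar, S. Tatikonda (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Trans. Inf. Theory* 60. arXiv:1212.1707.
- O. Weller, M. Boratko, I. Naim, J. Lee (2025). On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.
- Y. Zhu, N. Deng, Y. Li, N. Shi, C. Scott (2026). Retrieval-based in-context learning: A domain adaptation framework. arXiv:2610.05717.

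## A Technical Preliminaries

We use three standard facts.

- A 1-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathbb P(\pm(Y-\mathbb EY)\ge s)\le e^{-s^2/2}$.
- An $n\times d$ standard Gaussian matrix has expected norm at most $\sqrt n+\sqrt d$.
- For fixed $\theta\in(0,1)$, Cramér's theorem gives $\mathbb P(\chi^2_{d}\le\theta d)=e^{-d\phi(\theta)/2+o(d)}$.

We also use the following form of the Brascamp–Lieb inequality.

**Fact (Chen, Dafnis and Paouris, 2015, Theorem 1(i)).** *Let $G_1,\dots,G_\ell$ be centered, jointly Gaussian vectors with block covariance $\Sigma=(\Sigma_{ij})$. If $\Sigma\preceq\operatorname{diag}(q_1\Sigma_{11},\dots,q_\ell\Sigma_{\ell\ell})$, then for all measurable $F_i\ge0$,*
$$\mathbb E\prod_iF_i(G_i)\le\prod_i\big(\mathbb EF_i(G_i)^{q_i}\big)^{1/q_i}.$$

**Lemma 1 (Independent Vectors Rarely Cancel).** *Let $\xi_1,\dots,\xi_\ell\in\mathbb R^{d_0}$ be independent, each with density at most $K$ relative to $\mathcal N(0,I_{d_0})$. Let $w$ be a unit vector, $S=\sum_iw_i\xi_i$, and $\Lambda=K\exp\sqrt{d_0\log K}$. For $0<d_1\le d_0$ and $\theta\in(0,1)$,*
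$$\mathbb P(\|S\|^2\le\theta d_1)\le\Lambda\,e^{-d_1\phi(\theta)/2}.\tag{2}$$
*Consequently, for $\Theta=\min\{1,\|S\|^2/d_1\}$ and $\delta\in(0,1)$,*
$$\mathbb E\,e^{(1-\delta)d_1\phi(\Theta)/2}\le\Lambda/\delta.\tag{3}$$

A direct change of measure would cost $K^\ell$. The factor $\Lambda$ does not depend on $\ell$.

*Proof.* We first show that for $t\ge0$,
$$\mathbb Ee^{-t\|S\|^2/2}\le\Lambda(1+t)^{-d_0/2}.\tag{4}$$
For $K=1$ this is an equality, so assume $K>1$. Let $F_i\le K$ be the densities. Absorbing the quadratic term into the Gaussian measure gives
$$\mathbb Ee^{-t\|S\|^2/2}=(1+t)^{-d_0/2}\,\mathbb E\prod_iF_i(G_i),$$
where $(G_i)$ has covariance $(I-\frac t{1+t}ww^\top)\otimes I_{d_0}\preceq I$. The marginals are $G_i\sim\mathcal N(0,\kappa_iI)$ with $\kappa_i=1-\frac t{1+t}w_i^2$. The Fact with $q_i=1/\kappa_i$, together with $F_i\le K$, gives
$$\mathbb E\prod_iF_i(G_i)\le\prod_iK^{1-\kappa_i}\big(\mathbb EF_i(G_i)\big)^{\kappa_i}.$$

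Fix $i$, and put $s=1/\kappa_i-1$ and $a=2\sqrt{(\log K)/d_0}$. We claim that $\mathbb EF_i(G_i)\le K^{2s/a}$. For $s>a$ this follows from $F_i\le K$. For $s\le a$, Jensen's inequality gives
$$\mathbb EF_i(G_i)=(1+s)^{d_0/2}\,\mathbb Ee^{-s\|\xi_i\|^2/2}\le\mathbb Ee^{s(d_0-\|\xi_i\|^2)/2}\le\big(\mathbb Ee^{a(d_0-\|\xi_i\|^2)/2}\big)^{s/a}.$$
The last expectation is at most $Ke^{d_0(a-\log(1+a))/2}\le Ke^{d_0a^2/4}=K^2$, which proves the claim.

Now $K^{2/a}=\exp\sqrt{d_0\log K}$ and $s\kappa_i=1-\kappa_i$, so the $i$-th factor is at most $\Lambda^{1-\kappa_i}$. Since $\sum_i(1-\kappa_i)\le1$, we obtain (4).

Markov's inequality with $t=1/\theta-1$ gives (2). Hence $Y=d_1\phi(\Theta)/2$ satisfies $\mathbb P(Y\ge s)\le\Lambda e^{-s}$. Integrating, $\mathbb Ee^{(1-\delta)Y}\le1+\Lambda(1-\delta)/\delta\le\Lambda/\delta$. ∎

**Lemma 2 (Cancellation by Reranking).** *Take $\ell$ groups of $M$ vectors, all independent $\mathcal N(0,I_{d_0})$. Let $Y$ be the minimum of $\|g_1+\dots+g_\ell\|/\sqrt\ell$ over choices of one vector $g_i$ from each group. If $d_0\to\infty$, $\ell=o(d_0)$ and $2\ell\log M/d_0\to\phi(\theta)$ with $\theta\in(0,1]$, then $Y^2/d_0\to\theta$ in probability.*

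*Proof.* For $\vartheta<\theta$, a union bound and (2) with $K=1$ give $\mathbb P(Y^2\le\vartheta d_0)\le M^\ell e^{-d_0\phi(\vartheta)/2}\to0$. If $\theta=1$, any fixed choice gives the matching upper bound.

Otherwise fix $\vartheta\in(\theta,1)$. Let $J$ count the choices whose normalized sum has squared norm at most $\vartheta d_0$. Put $E=M^\ell e^{-d_0\phi(\vartheta)/2}$. Then $E\ge1$ eventually, and $\mathbb EJ=Ee^{o(d_0)}$.

Suppose two choices agree in $u\ell$ groups. Their normalized sums $S,S'$ have correlation $u$, so
$$\mathbb Ee^{-t(\|S\|^2+\|S'\|^2)/2}=\big(1+2t+(1-u^2)t^2\big)^{-d_0/2}.$$
Take $s=1/\vartheta-1$ and $t=(2-u)s/2$. Using $(1+u)(2-u)\ge2$ and then Taylor's theorem,
$$1+2t+(1-u^2)t^2\ge1+(2-u)s+\tfrac12(2-u)(1-u)s^2\ge(1+s)^{2-u}.$$
By Markov's inequality, both choices are counted with probability at most
$$e^{t\vartheta d_0}(1+s)^{-(2-u)d_0/2}=e^{-(2-u)d_0\phi(\vartheta)/2}.$$
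There are at most $\binom{\ell}{u\ell}M^{(2-u)\ell}$ such ordered pairs. Therefore
$$\mathbb EJ^2\le\sum_u\binom\ell{u\ell}E^{2-u}\le2^\ell E^2,\qquad \mathbb P\big(Y\le\sqrt{\vartheta d_0}\big)\ge\frac{(\mathbb EJ)^2}{\mathbb EJ^2}\ge e^{-o(d_0)}.$$
As a minimum of 1-Lipschitz functions, $Y$ is 1-Lipschitz. Its lower tail bound forces $\mathbb EY\le\sqrt{\vartheta d_0}+o(\sqrt{d_0})$. Apply its upper tail bound and let $\vartheta\downarrow\theta$. ∎

In what follows, $\Pi$ is the projector onto $\ker X_{\rm icl}$, a space we identify with $\mathbb R^p$, and $x=\Pi x_q$. For $S\subseteq[N]$, let $X_S$ have rows $z_i^\top$ for $i\in S$, and let $Z_S=X_S\Pi$.

**Lemma 3 (Uniform Conditioning).** *Under Assumption 1, every moment of $\max_{|S|=n}\|X_S\|/\sqrt p$ stays bounded. There are constants $0<c_0<C_0$ such that w.h.p., for all $|S|=n$ and all $w\in\mathbb R^n$,*
$$c_0\sqrt p\,\|w\|\le\|Z_S^\top w\|\le C_0\sqrt p\,\|w\|.$$

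*Proof.* We have $\log\binom Nn\le\rho p/2+o(p)$. By a union bound, $\max_S\|X_S\|$ exceeds $\sqrt n+\sqrt d+\big(2\log\binom Nn\big)^{1/2}+s$ with probability at most $e^{-s^2/2}$. This gives the moment bounds and a constant $C_0\ge 1$.

Choose $c_0<1/2$ with $\phi(4c_0^2)>\rho$. Take a $(c_0/C_0)$-net of the unit sphere of size $e^{O(n)}=e^{o(p)}$. By (2) with $K=1$ and a union bound, w.h.p. $\|Z_S^\top w\|\ge2c_0\sqrt p$ for all $S$ and all net points $w$. Approximating an arbitrary unit vector loses at most $c_0\sqrt p$. ∎

## B Proofs for Retrieve-and-Rerank

### B.1 Lower Bounds

**Theorem (Restatement of Theorem 1).** *Under Assumption 1, all $(k,L)$-pipelines and readers satisfy $\liminf\mathcal E/p\ge D_k(\rho,\lambda,\nu)$.*

*Proof.* **Reduction to a Ridge Problem.** Reveal to the reader all inputs and tags, the seed, the in-context noise and $(I-\Pi)\beta$. The retriever sees no labels, so $\Pi\beta$ remains standard Gaussian on $\mathbb R^p$. The only further observation is $Z\beta+\epsilon_{\rm rag}$, where $Z=X_{\rm rag}\Pi$. By joint Gaussianity, the best predictor of $x^\top\beta$ is linear in this observation. Hence
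$$\mathcal E\ge\mathbb EV,\qquad V=\min_{w\in\mathbb R^n}\ \|x-Z^\top w\|^2+\sigma_{\rm rag}^2\|w\|^2.\tag{5}$$
We now condition on $(x_q,X_{\rm icl})$. The probability bounds below are uniform in these values.

**Configurations.** Fix $\varepsilon\in(0,1)$, and put $p'=p-k$ and $\delta=1/p$. For each $\ell\le n$, normalize the nonzero points of $(\varepsilon/\sqrt\ell)\mathbb Z^\ell$ in the ball of radius 2. This gives a permutation-invariant $\varepsilon$-net of the unit sphere. By a volume comparison, it has at most $(13/\varepsilon)^\ell$ points.

A *configuration* consists of disjoint sets $S_1,\dots,S_k\subseteq[N]$ of total size $n$, with a net point $\omega_j\in\mathbb R^{S_j}$ for each nonempty $S_j$. Write
$$v_j=Z_{S_j}^\top\omega_j=a_j+b_j,$$
where $a_j$ is the orthogonal projection of $v_j$ onto $\operatorname{span}(x,v_1,\dots,v_{j-1})$. Define
$$A_j=\|a_j\|^2/p',\qquad\theta_j=\min\{1,\|b_j\|^2/p'\}.$$
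If $S_j$ is empty, set $v_j=0$, $A_j=0$ and $\theta_j=1$.

**The Corpus Budget.** Fix a configuration and a nonempty $S_j$. Given $v_1,\dots,v_{j-1}$, the vectors $a_j$ and $b_j$ are independent standard Gaussians, in subspaces of dimension at most $k$ and at least $p'$ respectively. The chi-squared generating function and (3) with $K=1$ give
$$\mathbb E\big[e^{(1-\delta)p'(A_j+\phi(\theta_j))/2}\mid v_1,\dots,v_{j-1}\big]\le\delta^{-k/2-1}=e^{o(p)}.$$
There are at most $\binom Nnk^n(13/\varepsilon)^n\le e^{\rho p/2+o(p)}$ configurations. Iterate the conditional expectation over $j$, then apply Markov's inequality and a union bound. W.h.p., every configuration satisfies
$$\sum_j\big(A_j+\phi(\theta_j)\big)\le\rho+\varepsilon.\tag{6}$$

**The Shortlist Budget.** We claim that w.h.p. the retrieved set has a partition $S_1,\dots,S_k$ such that every choice of net points satisfies
$$\sum_j\phi(\theta_j)\le\lambda+\varepsilon.\tag{7}$$
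If $\lambda=\rho$, this follows from (6). Otherwise $L/N\to0$. Fix the seed, let $\mu$ be the law of one item $(z,\tau)$, and simulate the pipeline as follows.

At call $j$, let $H_j$ be the region of $\mu$-measure $2L/N$ formed by the highest-ranked points outside $H_1\cup\dots\cup H_{j-1}$. Such a region exists because ties are broken by a continuous tag. Reveal all corpus items in $H_j$, and let $N_j$ be their number. Give the pipeline the $L$ highest-ranked items revealed so far. If there are too few, continue with any fixed score.

Given the history before call $j$, the unrevealed items are i.i.d. from $\mu$ conditioned to avoid the earlier regions. If the earlier counts are at most $3L$, then $N_j$ is binomial with mean $(2+o(1))L$. So w.h.p. $L\le N_j\le3L$ for all $j$. On this event, every item still unrevealed after call $j$ ranks below at least $L$ revealed ones. The simulated lists therefore equal the true lists. Let $S_j$ consist of the retrieved items in $H_j$.

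List the items in $H_j$ by corpus index. Truncate this sequence, or pad it with fresh draws from $\mu(\cdot\mid H_j)$, so that it has exactly $3L$ slots. Given the history, including earlier padding, these slots are i.i.d. from $\mu(\cdot\mid H_j)$. Their inputs have density at most $N/(2L)\le N$ relative to the standard Gaussian measure. So do their projections onto any subspace determined by the history.

Fix $n$ of the $3kL$ slots and net points for the resulting groups, and define $v_j,b_j,\theta_j$ as before. The vectors $v_1,\dots,v_{j-1}$ are determined by the history. For a nonempty group, $b_j$ is therefore a weighted sum to which Lemma 1 applies, with $K=N$ and $p'\le d_0\le p$. By (3) and $\log N=o(p)$,
$$\mathbb E\big[e^{(1-\delta)p'\phi(\theta_j)/2}\mid\text{history}\big]\le pN\exp\sqrt{p\log N}=e^{o(p)}.$$
There are at most $\binom{3kL}n(13/\varepsilon)^n\le e^{\lambda p/2+o(p)}$ choices of slots and net points. Iterating over $j$, then applying Markov's inequality and a union bound, proves (7).

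**From Budgets to Risk.** Take a configuration satisfying (6) and (7), and put $\nu'=\sigma_{\rm rag}^2/p'$. We show that for all real $c_1,\dots,c_k$, with $c_j=0$ when $S_j$ is empty,
$$\Big\|x-\sum_jc_jv_j\Big\|^2+\sigma_{\rm rag}^2\sum_jc_j^2\ \ge\ D_k(\rho+\varepsilon,\lambda+\varepsilon,\nu')\,\|x\|^2.\tag{8}$$
Let $r_0=x$ and $r_j=r_{j-1}-c_jv_j$. Define $t_k=1$ and, going backwards,
$$t_{j-1}=t_j\Big(1+\frac{A_j}{\theta_j+\nu't_j}\Big).$$
The vector $b_j$ is orthogonal to $r_{j-1}$ and to $a_j$. With $c=|c_j|\sqrt{p'}$, we get
$$\frac{\|r_j\|^2}{t_j}+\sigma_{\rm rag}^2c_j^2\ \ge\ \frac{(\|r_{j-1}\|-c\sqrt{A_j})^2+c^2(\theta_j+\nu't_j)}{t_j}\ \ge\ \frac{\|r_{j-1}\|^2}{t_{j-1}},$$
where the second step minimizes over $c$. Summing over $j$, the left side of (8) is at least $\|x\|^2/t_0$.

Let $\bar\theta$ be the geometric mean of the $\theta_j$. By the AM–GM inequality and (7), $k\phi(\bar\theta)\le\lambda+\varepsilon$. The recursion gives $A_j=\theta_j(t_{j-1}/t_j-1)+\nu'(t_{j-1}-t_j)$. So (6) and AM–GM yield
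$$\rho+\varepsilon\ \ge\ \nu'(t_0-1)+\sum_j\Big(\theta_j\frac{t_{j-1}}{t_j}-1-\log\theta_j\Big)\ \ge\ \nu'(t_0-1)+k\big(\bar\theta\,t_0^{1/k}-1-\log\bar\theta\big).$$
The right side is at least $R(1/t_0)$, computed with parameters $(\lambda+\varepsilon,\nu')$. Since $R$ is decreasing, (8) follows.

**Removing the Net.** Let $w$ attain the minimum in (5). Since $V\le\|x\|^2$, we have $\|Z^\top w\|\le2\|x\|$. By Lemma 3, w.h.p. $\|w\|\le2\|x\|/(c_0\sqrt p)$.

Write the block of $w$ on $S_j$ as $c_j$ times a unit vector, and replace that vector by its nearest net point. This preserves $\|w\|$ and moves $Z^\top w$ by at most $2\varepsilon C_0\|x\|/c_0$. By (8) and the triangle inequality, w.h.p.
$$\sqrt V\ \ge\ \Big(\sqrt{D_k(\rho+\varepsilon,\lambda+\varepsilon,\nu')}-2\varepsilon C_0/c_0\Big)\|x\|.$$
Finally, $V\ge0$, $\nu'\to\nu$, and $\|x\|^2/p\to1$ in probability. Take expectations, let $d\to\infty$, and then let $\varepsilon\to0$. ∎

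*Proof of Proposition 1.* The preceding proof used the pipeline structure only for (7). It suffices to prove (7) with $k=1$ and $\lambda=0$.

In case (a), each retrieved input is a corpus item. For every measurable $B$, it lies in $B$ with conditional probability at most $N\,\mathbb P(z_1\in B)$. So Lemma 1 applies with $K=N$.

In case (b), let $Q$ be the number of code values, and condition on the seed and all codes. The selected set is then fixed, and its items are independent Gaussians conditioned on their cells of $g$. With probability at least $1-1/N$, all $N$ items lie in cells of mass at least $1/(QN^2)$. On that event Lemma 1 applies with $K=QN^2$.

In both cases $\Lambda=e^{o(p)}$. Apply (3), Markov's inequality and a union bound over the $e^{o(p)}$ net points to get (7). The order of the retrieved items is irrelevant because the net is permutation-invariant. ∎

### B.2 The Construction

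**Theorem (Restatement of Theorem 2).** *Under Assumption 1, if $\nu=0$, $k=1$ or $\lambda=0$, then some inner-product $(k,L)$-pipeline and reader give $\mathcal E/p\to D$. For $m=o(d)$, LSA with $W=\eta I$ and $\eta d\to h$ suffices.*

*Proof.* **Parameters.** Put
$$\alpha=D^{1/k},\qquad t_j=\alpha^{j-k},\qquad A_j=(1/\alpha-1)(\theta+\nu t_j),\qquad\rho_j=A_j+\phi(\theta).$$
Then $A_j>0$ and $\sum_{j=1}^k\rho_j=R(D)=\rho$.

We also have $\phi(\theta)\le\lambda\rho_j/\rho$. Indeed, if $\nu=0$ or $k=1$, then $\rho_j=\rho/k$ and $\phi(\theta)\le\lambda/k$. If $\lambda=0$, then $\theta=1$.

Choose integers $n_j\sim n\rho_j/\rho$ with sum $n$, and set
$$M_j=\min\big\{\lfloor L/n_j\rfloor,\ \lceil e^{p\phi(\theta)/(2n_j)}\rceil\big\}.$$
Then $n_jM_j\le L$, and
$$\frac{2n_j\log M_j}p\to\phi(\theta),\qquad\frac{2n_j}p\log\frac N{n_jM_j}\to A_j.\tag{9}$$

**The Pipeline.** Shard $j$ consists of the items with tags in $((j-1)/k,j/k]$. Start from $r_0=x$. At call $j$, do the following.

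1. Put $u=r_{j-1}/\|r_{j-1}\|$. Score items of shard $j$ by $\zeta=\langle z,u\rangle$, and all others by $-\infty$. Keep the first $n_jM_j$ items of the list and ignore the rest.
2. Write each kept item as $\Pi z=\zeta u+g$. Split the kept items, in index order, into $n_j$ groups of size $M_j$. Choose one item per group to minimize $\|\sum g\|$.
3. Let $Z_j$ hold the chosen projected inputs. Set $w_j=(h/p)Z_jx$ and $r_j=r_{j-1}-Z_j^\top w_j$.

If a shard is too small or a residual vanishes, output the first $n$ items of the first list. By (9) and the induction below, this has probability $o(1)$.

**One Call.** Condition on the tags and the earlier shards. The inputs in shard $j$ are still independent standard Gaussians. Let $T$ be the $(n_jM_j+1)$-st largest score there. Its Gaussian tail probability is $(1+o_P(1))kn_jM_j/N$, which tends to zero. By (9), $T>0$ w.h.p. and $n_jT^2/p\to A_j$ in probability.

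Given $T$ and the kept indices, the kept scores are i.i.d. standard normals conditioned to exceed $T$. The overshoot has density proportional to $e^{-Ts-s^2/2}$ on $s>0$. It is stochastically dominated by a half-normal variable, so its second moment is at most 1. The vectors $g$ are standard Gaussian on $u^\perp$ and independent of the scores, and the choice in step 2 depends only on them.

Write $Z_j=\zeta u^\top+G$, where $\zeta$ now denotes the vector of chosen scores, and let $e=G^\top\mathbf 1/\sqrt{n_j}$. By the previous paragraph and Lemma 2,
$$\|\zeta-T\mathbf 1\|=O_P(\sqrt n),\qquad e\perp u,\qquad\|e\|^2/p\to\theta\ \text{ in probability}.$$
The law of $G$ is invariant under rotations of $u^\perp$. Given $\|G\|_F$, the mean of $\|Gx\|^2$ is therefore at most $\|G\|_F^2\|x\|^2/(p-1)$. Lemma 3 gives $\|G\|\le\|Z_j\|=O_P(\sqrt p)$, and hence $\|G\|_F^2=O_P(np)$. It follows that
$$|\langle e,x\rangle|\le\|Gx\|=O_P(\sqrt{np})=o_P(p).$$
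Put $c_j=h\sqrt{A_j}\,\langle u,x\rangle/\sqrt p$. With errors measured in Euclidean norm, these estimates give
$$w_j=c_j\frac{\mathbf 1}{\sqrt{n_j}}+o_P(1),\qquad r_j=r_{j-1}-c_j\big(\sqrt{A_jp}\,u+e\big)+o_P(\sqrt p).\tag{10}$$
The derivation of (10) is valid for any constant $h$.

**Induction over Calls.** We claim that, in probability,
$$\langle r_j,x\rangle/p\to\alpha^j,\qquad\|r_j\|^2/p\to B_j:=h\alpha^{j-1}(\theta+\nu t_{j+1}).$$
For $j=0$ this holds because $B_0=h(\theta/\alpha+\nu/D)=1$.

Assume it for $j-1$. Then $\langle u,x\rangle/\sqrt p\to\alpha^{j-1}/\sqrt{B_{j-1}}$. The definitions give $hA_j\alpha^{j-1}=(1-\alpha)B_{j-1}$, so
$$c_j\sqrt{A_j}\to(1-\alpha)\sqrt{B_{j-1}},\qquad c_j^2\to h(1-\alpha)\alpha^{j-1}.$$
Equation (10) becomes $r_j=\alpha r_{j-1}-c_je+o_P(\sqrt p)$. The two limits at step $j$ are therefore $\alpha^j$ and $\alpha^2B_{j-1}+h(1-\alpha)\alpha^{j-1}\theta=B_j$, as claimed.

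Let $w=(h/p)Zx$, which stacks the $w_j$. Then $\|w\|^2\to h(1-D)$, and
$$\frac{\|x-Z^\top w\|^2+\sigma_{\rm rag}^2\|w\|^2}p\ \to\ hD(\theta/\alpha+\nu)+\nu h(1-D)=hD(\theta/\alpha+\nu/D)=D.\tag{11}$$
The left side is bounded by a fixed polynomial in $\|x\|^2/p$ and $\|Z\|^2/p$. By Lemma 3 it is uniformly integrable, so (11) also holds in expectation.

**The Reader for General $m$.** Let $\hat\beta=X_{\rm icl}^+y_{\rm icl}$ be the minimum-norm interpolant, and predict
$$\hat y_q=x_q^\top\hat\beta+w^\top(y_{\rm rag}-X_{\rm rag}\hat\beta).$$
The error is
$$x_q^\top\beta-\hat y_q=(x_q-X_{\rm rag}^\top w)^\top(\Pi\beta-X_{\rm icl}^+\epsilon_{\rm icl})-w^\top\epsilon_{\rm rag}.$$
The terms in $\beta$ and $\epsilon_{\rm rag}$ contribute the numerator of (11).

The pipeline uses only projected inputs and tags. Given these and $X_{\rm icl}$, the vector $(I-\Pi)(x_q-X_{\rm rag}^\top w)$ is centered Gaussian with covariance $(1+\|w\|^2)(I-\Pi)$. The law of $\|w\|$ does not depend on $X_{\rm icl}$, and $\mathbb E\operatorname{tr}(X_{\rm icl}X_{\rm icl}^\top)^{-1}=m/(p-1)$. So the term in $\epsilon_{\rm icl}$ contributes
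$$\sigma^2(1+\mathbb E\|w\|^2)\frac m{p-1}=o(p).$$
Hence $\mathcal E/p\to D$.

**The LSA Reader.** If $m=o(d)$, run the pipeline with $\Pi=I$ and $p=d$. This leaves $\rho,\lambda,\nu$ unchanged. Given the inputs, the excess risk of LSA with $W=\eta I$ is
$$\|x_q-\eta X_{\rm rag}^\top X_{\rm rag}x_q-\eta X_{\rm icl}^\top X_{\rm icl}x_q\|^2+\sigma_{\rm rag}^2\|\eta X_{\rm rag}x_q\|^2+\sigma^2\|\eta X_{\rm icl}x_q\|^2.$$
The last term has mean $\sigma^2\eta^2md=o(d)$. Also $\mathbb E\|\eta X_{\rm icl}^\top X_{\rm icl}x_q\|^2=\eta^2dm(m+d+1)=o(d)$. By Lemma 3, replacing $\eta$ with $h/d$ changes the remaining terms by $o(d)$ in mean. Cauchy–Schwarz and (11) now give $\mathcal E/d\to D$. ∎

### B.3 The Corollaries

*Proof of Corollary 1.* By Theorems 1 and 2, the limit is $D=D_k(\rho,\lambda,0)$. From (1), $R(D')\ge\log(1/D')$, with equality exactly when $(D')^{1/k}\ge\theta_0$. Thus $D\ge e^{-\rho}$, with equality exactly when $\lambda\ge k\phi(e^{-\rho/k})=\lambda_c$. Otherwise the minimizer in (1) is $\theta_0$, so $\rho=\lambda+k\theta_0(D^{-1/k}-1)$. Solving for $D$ gives the formula. ∎

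*Proof of Corollary 2.* The assumptions give $W^*=\eta I$ with $\eta d\to1$.

For (a), top-$n$ search is the pipeline above with $\Pi=I$, $k=1$, $M_1=1$, $\theta=1$ and $A_1=\rho$. Equation (10) with $h=1$ gives $r_1=(1-\rho)x-\sqrt\rho\,e+o_P(\sqrt d)$. Hence $\|r_1\|^2/d\to(1-\rho)^2+\rho$. Uniform integrability and the LSA estimates above convert this into the stated risk.

For (b), $\lambda\ge\lambda_c$ gives $\theta=D^{1/k}$, so $h=1$ and Theorem 2 applies to $W^*$. Theorem 1 with $L=N$ shows that no retriever and reader achieve a limit below $e^{-\rho}$. ∎
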